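# A Greedy Proof of the Ambiguity Identity for Opponent States

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the main theorem of Zhang et al. [2026]. The theorem concerns opponent laws under which finitely many continuous statistics have the same distributions. It says that the largest payoff gap between two such laws is twice the uniform distance from the payoff to the sums of functions of those statistics. The existing proof combines the Hahn–Banach theorem, the Riesz–Markov representation of signed measures, and the Jordan decomposition. Ours uses none of these, and no minimax, separation, or linear-programming theorem. It grows two lists of opponent actions by the perceptron rule, bounds their error by expanding a square, and takes a limit of their empirical laws. The result has the original generality, and the largest gap is attained. In exact-budget Blotto, stopping after $n$ rounds gives approximate witnesses with error $O(n^{-1/2})$, uniformly in the number of battlefields.

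## 1 Introduction

Suppose a player knows the distribution of each of several statistics of the opponent's action, but not their joint law. How uncertain is the expected value of a continuous payoff $h$? Zhang et al. [2026, Theorem 1] show that the worst case is exactly $2d$, where $d$ is the uniform distance from $h$ to the additive functions of those statistics. That the gap is at most $2d$ takes one line. The content of the theorem is the existence of two indistinguishable laws whose gap reaches $2d$.

We build these laws one point at a time. Keep two lists of actions, and record by how much they miss the target gap and by how much they disagree on finitely many additive test functions. Use these errors as coefficients to combine $h$ with the test functions. Append a minimizer of the combination to the first list and a maximizer to the second. By the definition of $d$, the new error has nonpositive inner product with the accumulated error. The total error therefore grows at most like $\sqrt n$, and the average error vanishes.

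**Example 1** (Two bits). Let the opponent choose $y\in\{0,1\}^2$, retain the two marginals, and take $h(y)=y_1y_2$. Here $d=1/4$, with best additive fit $(y_1+y_2)/2-1/4$. Appending $p$ to the first list and $q$ to the second adds
$$\big(h(p)-h(q)-\tfrac12,\ p_1-q_1,\ p_2-q_2\big)$$
to the error. A first round with $p=q$ leaves the error $(-\frac12,0,0)$. The combination is then $-h/2$, so we may append $p=(1,1)$ and $q=(1,0)$, leaving $(0,0,1)$. The next combination is $y_2$, so we may append $p=(0,0)$ and $q=(0,1)$, which returns the error to $(-\frac12,0,0)$. As this cycle repeats, the lists become uniform on the diagonal and on the antidiagonal. These two laws have equal marginals and gap $1/2=2d$.

**Contributions.** **Proof** (Section 3): a three-step derivation of the ambiguity identity under its original hypotheses (Theorem 1). **Witnesses** (Section 4): an explicit error bound for the finite lists in Blotto (Proposition 1), and an example showing that finite lists alone cannot give the general theorem (Proposition 2). Section 3 does not depend on Section 4.

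**Why this proof is simpler.** The standard arguments are brief because a quoted duality theorem supplies the witness. Here two displayed inequalities, (3) and (4), do that work. There is no dual space, quotient norm, or signed measure, and $d=0$ is not a separate case. The remaining inputs are three textbook facts about compact metric spaces. Appendix A proves all three in a few paragraphs, so that duality does not return through their proofs. Table 1 compares the routes.

Table 1: What each proof of the lower bound relies on.

| Task | Zhang et al. [2026] | Minimax route | This paper |
|---|---|---|---|
| Find a witness | Hahn–Banach theorem | Infinite-dimensional minimax theorem | Expanding a square in Euclidean space |
| Realize it by measures | Riesz–Markov theorem for signed measures, with its norm identity | Weak compactness | A dense sequence of test functions and a convergent subsequence |
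| Obtain two probability laws | Jordan decomposition and rescaling | Automatic | Automatic |

**Related work.** The identity is a form of the classical duality between uniform approximation and annihilating measures, as Zhang et al. note. For sums of univariate functions, see Diliberto and Straus [1951], Marshall and O'Farrell [1983], and Ismailov [2009]. The last of these derives a formula with finitely supported measures on product spaces, taking the general duality as an input. For polynomials, the same identity produces the moment-matching priors of Lepski et al. [1999] and Cai and Low [2011, Lemma 1]. The minimax route in Table 1 writes $2d=\inf_a\max_{\mu,\nu}\int(h-a)\,d(\mu-\nu)$, with $a$ additive, and exchanges the two operations [Sion, 1958].

The greedy rule and its $\sqrt n$ estimate are not new. They are the mechanism of approachability [Blackwell, 1956] and of the perceptron bound [Novikoff, 1962]. Our recursion is herding [Welling, 2009, Chen et al., 2010, Bach et al., 2012] applied to pairs of actions. The same estimate proves the Euclidean approximate Carathéodory theorem; see Mirrokni et al. [2017]. Herding and approximate Carathéodory start from a target that is known to be a mean. Here that is the conclusion, and the definition of $d$ verifies Blackwell's condition directly.

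Taking a limit of empirical laws follows Krylov and Bogolyubov [1937]. Elementary proofs of other duality theorems include those of Freund and Schapire [1999], by online learning for finite games, and Korman et al. [2013], by quadratic penalization for capacity-constrained transport. Our contribution is only the combination of these ideas into a direct proof of the ambiguity identity, which to our knowledge has not been recorded.

## 2 The opponent-state problem

### 2.1 States and ambiguity

We keep the notation of Zhang et al. [2026]. The opponent's actions form a nonempty compact metric space $\mathcal Y$, and $\Delta(\mathcal Y)$ is the set of its Borel probability measures. We abbreviate $\mu(f):=\int f\,d\mu$. The observables are continuous maps $\rho_\ell:\mathcal Y\to\mathcal Z_\ell$, $\ell=1,\dots,L$, with each $\mathcal Z_\ell$ compact metric. Define the state, the observable-additive span, and the ambiguity by
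$$R_\rho(\mu):=\big((\rho_\ell)_\#\mu\big)_{\ell=1}^L,\qquad 
\mathcal A_\rho:=\overline{\Big\{\textstyle\sum_\ell\phi_\ell\circ\rho_\ell:\ \phi_\ell\in C(\mathcal Z_\ell)\Big\}}^{\|\cdot\|_\infty},$$
$$\mathrm{Amb}_\rho(h):=\sup\big\{|\mu(h)-\nu(h)|:\ \mu,\nu\in\Delta(\mathcal Y),\ R_\rho(\mu)=R_\rho(\nu)\big\}.$$
The span $\mathcal A_\rho$ is a closed linear subspace of $C(\mathcal Y)$ containing the constants. The state is *exact for $h$* if $\mathrm{Amb}_\rho(h)=0$.

### 2.2 Background facts

The following hold on every compact metric space $\mathcal Y$; proofs are in Appendix A.

- **(F1)** Every subset of $C(\mathcal Y)$ has a countable dense subset.
- **(F2)** Every sequence in $\Delta(\mathcal Y)$ has a subsequence $(\mu_n)$ and a limit $\mu\in\Delta(\mathcal Y)$ with $\mu_n(f)\to\mu(f)$ for all $f\in C(\mathcal Y)$.
- **(F3)** A law in $\Delta(\mathcal Y)$ is determined by its integrals of continuous functions.

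Equality of states can be tested on the span:
$$R_\rho(\mu)=R_\rho(\nu)\quad\Longleftrightarrow\quad \mu(a)=\nu(a)\ \text{ for all }a\in\mathcal A_\rho. \tag{1}$$
Indeed, by (F3) on $\mathcal Z_\ell$, the $\ell$th components of the states agree exactly when $\mu(\phi\circ\rho_\ell)=\nu(\phi\circ\rho_\ell)$ for all $\phi\in C(\mathcal Z_\ell)$. These equalities pass to sums and uniform limits.

## 3 The ambiguity identity

**Theorem 1** (Zhang et al., 2026, Theorem 1). *In the setting of Section 2.1, every $h\in C(\mathcal Y)$ satisfies*
$$\mathrm{Amb}_\rho(h)=2\,\mathrm{dist}_\infty(h,\mathcal A_\rho),$$
*and the supremum defining the left side is attained. In particular, exactness of $R_\rho$ for $h$ is equivalent to $h\in\mathcal A_\rho$.*

*Proof.* Put $d:=\mathrm{dist}_\infty(h,\mathcal A_\rho)$.

*Upper bound.* If $\mu$ and $\nu$ have the same state, then (1) gives, for every $a\in\mathcal A_\rho$,
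$$|\mu(h)-\nu(h)|=|\mu(h-a)-\nu(h-a)|\le2\|h-a\|_\infty .$$
Hence $\mathrm{Amb}_\rho(h)\le 2d$.

*Lower bound.*

*Step 1 (Oscillation).* Let $g=th+a$ with $t\in\mathbb R$ and $a\in\mathcal A_\rho$. The distance from $g$ to the subspace $\mathcal A_\rho$ is $|t|d$. The constant $\frac12(\max g+\min g)$ lies in $\mathcal A_\rho$, at distance $\frac12(\max g-\min g)$ from $g$. Therefore
$$\max g-\min g\ \ge\ 2|t|d. \tag{2}$$

*Step 2 (Greedy lists).* By (F1), choose a dense sequence $a_1,a_2,\dots$ in $\mathcal A_\rho$. Fix $m\ge1$, and define the error of a pair $p,q\in\mathcal Y$ by
$$v(p,q):=\big(h(p)-h(q)-2d,\ \ a_1(p)-a_1(q),\ \dots,\ a_m(p)-a_m(q)\big)\in\mathbb R^{m+1}.$$
Its Euclidean norm is bounded by some $C=C(m)>0$. Given any $s=(s_0,\dots,s_m)$, let $p$ minimize and $q$ maximize the continuous function $g:=s_0h+\sum_{j=1}^m s_ja_j$. By (2),
$$\langle s,v(p,q)\rangle=\min g-\max g-2s_0d\ \le\ -2|s_0|d-2s_0d\ \le\ 0, \tag{3}$$
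and so
$$\|s+v(p,q)\|^2\le\|s\|^2+C^2. \tag{4}$$
Start from $s=0$ and make the replacement $s\leftarrow s+v(p,q)$ a total of $n$ times, choosing $p,q$ afresh each time. The chosen pairs $(p_i,q_i)$ satisfy
$$\Big\|\frac1n\sum_{i=1}^n v(p_i,q_i)\Big\|^2\le\frac{C^2}{n}. \tag{5}$$

*Step 3 (Limit).* Take $n\ge m^2C^2$, and set $\mu_m:=\frac1n\sum_i\delta_{p_i}$ and $\nu_m:=\frac1n\sum_i\delta_{q_i}$. Read coordinate by coordinate, (5) gives
$$|\mu_m(h)-\nu_m(h)-2d|\le\frac1m,\qquad |\mu_m(a_j)-\nu_m(a_j)|\le\frac1m\quad(j\le m).$$
By (F2), applied twice, $\mu_m\to\mu$ and $\nu_m\to\nu$ along a common subsequence. Then $\mu(h)-\nu(h)=2d$, and $\mu(a_j)=\nu(a_j)$ for every $j$. By density and (1), $R_\rho(\mu)=R_\rho(\nu)$. Thus the gap $2d$ is attained.

Finally, $\mathcal A_\rho$ is closed, so $d=0$ exactly when $h\in\mathcal A_\rho$. □

**Remark 1** (What replaces duality). Inequality (3) says that no hyperplane strictly separates the origin from the vectors $v(p,q)$. A duality proof would now quote a theorem placing the origin in their closed convex hull. Inequality (4) produces the approximating averages directly. Because they are averages over pairs of points, both witnesses are probability laws from the start.

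## 4 Finite witnesses

### 4.1 Battlefield marginals

In exact-budget Blotto, $\mathcal Y=\mathcal Y_K(B):=\{y\in\mathbb R_+^K:\sum_ky_k=B\}$ and $\rho_k(y)=y_k\in[0,B]$. Here Step 2 can control all the marginal distribution functions at once.

**Proposition 1** (Witnesses on $n$ allocations). *Let $h\in C(\mathcal Y_K(B))$, $d:=\mathrm{dist}_\infty(h,\mathcal A_\rho)$, and $\omega:=\max h-\min h$. For every $n\ge1$ there are two lists of $n$ allocations whose empirical laws $\mu,\nu$ satisfy*
$$\big(\mu(h)-\nu(h)-2d\big)^2+\sum_{k=1}^K\int_0^B\big(\mu\{y_k>t\}-\nu\{y_k>t\}\big)^2\,dt\ \le\ \frac{4\omega^2+2B}{n}.$$

*Proof.* Run Step 2 in the inner-product space $\mathbb R\times L^2[0,B]^K$, with
$$v(p,q):=\Big(h(p)-h(q)-2d,\ \big(\mathbf 1_{[0,p_k)}-\mathbf 1_{[0,q_k)}\big)_{k=1}^K\Big).$$
For $s=(s_0,s_1,\dots,s_K)$, use $g(y):=s_0h(y)+\sum_k\int_0^{y_k}s_k(t)\,dt$. The sum belongs to $\mathcal A_\rho$, and $\langle s,v(p,q)\rangle=g(p)-g(q)-2s_0d$. Hence (3)–(5) hold unchanged. Since $2d\le\omega$ by (2),
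$$\|v(p,q)\|^2\le(2\omega)^2+\sum_k|p_k-q_k|\le4\omega^2+2B.$$
With this value of $C^2$, inequality (5) is the claim. □

### 4.2 The need for a limit

For general observables, finitely supported laws with exactly equal states can miss the whole ambiguity. This is a known phenomenon in approximation by sums of two algebras [see Marshall and O'Farrell, 1983]. We recall the standard kind of example, built from an irrational rotation.

**Proposition 2** (Finite supports do not suffice). *There is an instance with $L=2$ and $\mathrm{Amb}_\rho(h)=1$ in which any two finitely supported laws with the same state have gap zero.*

*Proof.* Let $\mathcal Y=(\mathbb R/\mathbb Z)\times\{0,1\}$ and let $\alpha$ be irrational. Put $\rho_1(\theta,i)=\theta$, $\rho_2(\theta,i)=\theta+i\alpha$, and $h(\theta,i)=i$. The uniform laws on the two circles have the same state and gap $1$, which is the maximum possible.

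Now let $\mu,\nu$ be finitely supported with the same state, and put $\sigma_i(\theta):=\mu\{(\theta,i)\}-\nu\{(\theta,i)\}$. The two observables give $\sigma_0(\theta)+\sigma_1(\theta)=0$ and $\sigma_0(\theta)+\sigma_1(\theta-\alpha)=0$. So $\sigma_1$ is finitely supported and invariant under an irrational rotation, which forces $\sigma_1=0$. The gap is $\sum_\theta\sigma_1(\theta)=0$. □

**Conclusion.** The ambiguity identity follows from the oscillation bound (2), the expansion of a square, and a convergent subsequence. The laws that attain the worst-case gap are limits of lists of minimizers and maximizers.

**Limitations.** If Hahn–Banach, Riesz–Markov, and Jordan are taken for free, the original proof is about as short as ours; the saving is in what must be proved. The recursion uses the value of $d$ and global optimization over $\mathcal Y$, so we make no claim of computational efficiency. As in the original theorem, $h$ must be continuous. The learning and hardness results of Zhang et al. are separate and are not treated here.

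## References

F. Bach, S. Lacoste-Julien, and G. Obozinski. On the equivalence between herding and conditional gradient algorithms. In *ICML*, 2012. arXiv:1203.4523.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1):1–8, 1956.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics*, 39(2):1012–1041, 2011.

Y. Chen, M. Welling, and A. Smola. Super-samples from kernel herding. In *UAI*, 2010. arXiv:1203.3472.

S. P. Diliberto and E. G. Straus. On the approximation of a function of several variables by the sum of functions of fewer variables. *Pacific Journal of Mathematics*, 1:195–210, 1951.

Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29:79–103, 1999.

V. E. Ismailov. On the theorem of M. Golomb. *Proceedings – Mathematical Sciences*, 119(1):45–52, 2009.

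J. Korman, R. J. McCann, and C. Seis. A penalization approach to linear programming duality with application to capacity constrained transport. arXiv:1309.3022, 2013.

N. Krylov and N. Bogolyubov. La théorie générale de la mesure dans son application à l'étude des systèmes dynamiques de la mécanique non linéaire. *Annals of Mathematics*, 38(1):65–113, 1937.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

D. E. Marshall and A. G. O'Farrell. Approximation by a sum of two algebras. The lightning bolt principle. *Journal of Functional Analysis*, 52:353–368, 1983.

V. Mirrokni, R. Paes Leme, A. Vladu, and S. C. Wong. Tight bounds for approximate Carathéodory and beyond. In *ICML*, PMLR 70:2440–2448, 2017.

A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, volume 12, pages 615–622, 1962.

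M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176, 1958.

M. Welling. Herding dynamical weights to learn. In *ICML*, 2009.

Y. Zhang, G. Xiao, F. Ye, L. Xue, and Z. Du. Opponent modeling in incomplete-information continuous Colonel Blotto. In *NeurIPS*, 2026.

## A Proofs of the background facts

These arguments are standard. We include them because (F2) is often deduced from the Riesz–Markov theorem, whereas Lebesgue measure on $[0,1)$ is enough. The interval construction is the one used in Skorokhod's representation theorem.

By compactness, choose finite Borel partitions $\mathcal P_1,\mathcal P_2,\dots$ of $\mathcal Y$, each refining the previous one, such that the cells of $\mathcal P_k$ are nonempty and have diameter at most $1/k$. Pick a point $y_E$ in each cell $E$. For $f\in C(\mathcal Y)$, let $f_k$ equal $f(y_E)$ on each $E\in\mathcal P_k$. Uniform continuity gives $\|f-f_k\|_\infty\to0$.

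*Proof of (F1).* There are countably many rational-valued functions that are constant on the cells of some $\mathcal P_k$. Their uniform closure is a separable metric space containing $C(\mathcal Y)$, and every subset of a separable metric space is separable. □

*Proof of (F2).* There are countably many cells, so a diagonal argument gives a subsequence along which $w(E):=\lim_n\mu_n(E)$ exists for every cell. The weights on each $\mathcal P_k$ sum to one, and they add correctly under refinement. We can therefore partition $[0,1)$, for each $k$, into possibly empty half-open intervals $I_E$ of length $w(E)$, $E\in\mathcal P_k$, nested in the same way as the cells.

Define $X_k(t):=y_E$ for $t\in I_E$, $E\in\mathcal P_k$. For $k'\ge k$, the points $X_k(t)$ and $X_{k'}(t)$ lie in one cell of $\mathcal P_k$. Hence $X_k$ converges uniformly to a Borel map $X:[0,1)\to\mathcal Y$. Let $\mu$ be the image of Lebesgue measure under $X$. For $f\in C(\mathcal Y)$ and each $k$,
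$$\lim_n\mu_n(f_k)=\sum_{E\in\mathcal P_k}w(E)f(y_E)=\int_0^1f(X_k(t))\,dt,$$
so
$$\limsup_n|\mu_n(f)-\mu(f)|\le\|f-f_k\|_\infty+\|f\circ X_k-f\circ X\|_\infty .$$
The right side tends to zero as $k\to\infty$. □

*Proof of (F3).* For a nonempty closed set $F$, the continuous functions $\max\{0,1-k\,\mathrm{dist}(\cdot,F)\}$ decrease to $\mathbf 1_F$. Two laws with the same integrals of continuous functions therefore agree on closed sets. These form a $\pi$-system generating the Borel sets, so the laws are equal. □
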